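\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}

\title{The sparse grid estimator of nested expectations attains its intended rate for almost every decision problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse grid estimator of Hironaka and Goda computes a nested expectation from $N$ joint samples, and was designed to match a stratified estimator that uses $N^2$. We ask for which problems it does so when the outer function has a kink, as in value of information analysis. Suppose that the $K$ outer variables have a regular density and that the inner variables are bounded, with a Lipschitz conditional law. For every Lipschitz outer function, we prove that the mean squared error, averaged over affine perturbations of the net benefits, is $O(N^{-\min(1,4/K)})$. Up to a logarithm, the same rate holds for almost every single perturbation. This is the Monte Carlo rate for $K\le 4$, and no estimator can guarantee that rate for $K\ge5$. Exceptional problems do exist: in a linear model with $K\ge3$, aliasing between the strata and the decision boundary limits the exponent to $4/(K+2)$ on a residual set of boundaries.
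\end{abstract}

{\small
\noindent\textbf{Keywords:} nested expectations, sparse grids, value of information, generic projections, aliasing

\noindent\textbf{AMS subject classifications:} 65C05, 65D40, 62G05, 90B50\par}

\section{Introduction}\label{sec:intro}

\subsection{Overview}
The value of collecting data before making a decision is a nested expectation, $\E f(\E[X\mid Y])$, in which $f$ is a maximum over the available options. The pair $(X,Y)$ is usually easy to simulate, whereas $X$ given $Y$ is not. Hironaka and Goda \cite{HG} proposed an estimator that needs only $N$ joint samples and has no tuning parameter. It splits the samples recursively at medians of the $K$ coordinates of $Y$, and combines all depths of the resulting tree by a sparse grid formula. They proved a mean squared error (MSE) of $O(N^{-1/K}(\log N)^2)$ under a second-order condition on $f$ that excludes the maximum. In their experiments, which used the maximum, the error decayed faster.

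The estimator was designed for more than this bound. Its stated aim \cite[Section~2]{HG} is the accuracy of the full grid, which has $N$ strata of $N$ samples each. For smooth $f$, the bias of the full grid is of order $N^{-2/K}+N^{-1}$, the first term being the squared diameter of a stratum. A variance of order $N^{-1}$ cannot be avoided with $N$ samples, so the intended MSE is
\begin{equation}\label{eq:target}
N^{-\min(1,4/K)}.
\end{equation}
However, sparse grids rely on bounded mixed derivatives, which a maximum does not have. This leads to our question: \emph{for which decision problems does the sparse grid correction work as intended?}

We show that the answer depends on the arithmetic of the coefficients in the net benefits. Section~\ref{sec:method} recalls the estimator. In Section~\ref{sec:theory} we prove that, after an affine function of $Y$ is added to the net benefits, the rate \eqref{eq:target} holds on average over its coefficients, and up to a logarithm for almost every choice of them. No margin condition or regularity of the decision boundary is assumed. In Section~\ref{sec:lower} we prove that the bound is sharp and that, for $K\ge3$, no single depth of the tree attains it. We also show that the correction fails for a residual set of coefficients in a linear model. The cause is that the centers of the strata lie close to a lattice, which resonates with boundaries of nearly rational slope.

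\subsection{Related Works}
The closest works are \cite{HG} and its single-level predecessor \cite{HG0}. For quadratic $f$, the rate \eqref{eq:target} is known for nearest neighbor statistics \cite{LCL}. For $f$ with a kink, the published guarantees that we know of are slower or require more smoothness. Kernel smoothing \cite{HJL} has MSE $O(N^{-\min(1,4/(K+2))})$ in smooth models. Kernel ridge regression \cite{WWZ} approaches the Monte Carlo rate when the smoothness is large compared with $K$, and kernel quadrature \cite{CNB} uses conditional samples as well as high smoothness. Optimal treatment values are commonly estimated by a first-order correction of a fitted regression function \cite{LvdL,WCAS}. When the gap between the options has a bounded density, the bound on the remainder is at best quadratic in the regression error, which for Lipschitz regression functions again gives the exponent $4/(K+2)$. In the worst case, even the $L_1$ norm of a univariate Lipschitz signal in white noise has minimax MSE $N^{-2/3}$ up to logarithms \cite{LNS}; see also \cite{HJM}. Our bounds improve on these rates by discarding a null set of problems.

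Our proofs borrow several classical ideas. Averaging a Fourier transform over linear maps is Kaufman's method \cite{Kaufman} for Marstrand's projection theorem \cite{Marstrand}, and averaging lattice errors over shifts goes back to Kendall \cite{Kendall}. We compare a stratum with exact conditional samples through the identity by which Hurwitz \cite{Hurwitz} proved the inequality of arithmetic and geometric means. The lower bound for arbitrary estimators is the standard one for quadratic functionals \cite{BR,BM}.

\subsection{Problem Setting}
Let $Y\in\R^K$ be the outer variable, let $X\in\R^J$ and $Z\in\R^L$ be inner variables, and let $f:\R^J\to\R$. For $A\in\R^{J\times L}$ and $a\in\R^J$, we consider
\[
I(A,a)=\E f\bigl(\E[X+AZ+a\mid Y]\bigr).
\]
In value of information analysis, $f(x)=\max_jx_j$, and $X+AZ+a$ lists the net benefits of $J$ options. One may read $Z$ as physical outcomes, $A$ as their prices and $a$ as fixed payments. The expected value of sample information (EVSI) is $I(A,a)-f(\E[X+AZ+a])$. The choice $Z=Y$ perturbs a given problem by an affine function of the data.

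Put $W=(X,Z)$ and let $\rho_y$ be its conditional law given $Y=y$. We make three assumptions.
\begin{enumerate}
\item[(A1)] $Y$ has a positive H\"older continuous density on $[0,1]^K$.
\item[(A2)] The laws $\rho_y$ are supported in a common ball. There is a constant $\beta$ such that any $\rho_y$ and $\rho_{y'}$ have a coupling $(W,W')$ with $\|W-W'\|\le\beta\|y-y'\|$ almost surely.
\item[(A3)] There are $\kappa\in[0,K]$ and $C_0$ with the following property. If $T$ is any finite convex combination, with nonrandom weights, of copies of $Z$ that are i.i.d.\ conditionally on $Y$, then
\[
\PP(\|T-z\|\le r)\le C_0r^\kappa\qquad(z\in\R^L,\ r>0).
\]
\end{enumerate}
The coupling in (A2) is that of \cite{HG}. The probability in (A3) is unconditional, so $\kappa$ measures how many dimensions of $Y$ the perturbation can reach. This assumption always holds with $\kappa=0$, and for $Z=Y$ it follows from (A1) with $\kappa=K$.

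Vector norms are Euclidean. The letters $c,C$ denote positive constants that depend only on the fixed data of the problem, and $e_\xi(w)=e^{\ii\xi\cdot w}$.

\section{The Method}\label{sec:method}

Let $N=2^m$ and let $(W^{(i)},Y^{(i)})$, $1\le i\le N$, be i.i.d.\ samples. We write $\bar X_B$ for the average of $X^{(i)}$ over $i\in B$, and $\bu{:}p$ for the word $\bu$ followed by $p$.

\begin{algorithm}[Hironaka and Goda \cite{HG}]\label{alg}
Start from $B^0_\emptyset=\{1,\dots,N\}$. For $0\le d<m$ and $\bu\in\{0,1\}^d$, sort $B^d_\bu$ by coordinate $(d\bmod K)+1$ of $Y^{(i)}$, and call its lower and upper halves $B^{d+1}_{\bu{:}0}$ and $B^{d+1}_{\bu{:}1}$. Sort it also by the index $i$, and call these halves $B'^{\,d+1}_{\bu{:}0}$ and $B'^{\,d+1}_{\bu{:}1}$. Return
\[
\hat I=\sum_{d=0}^m\hat P^{(d,m-d)}-\sum_{d=1}^m\hat Q^{(d,m-d)},
\]
where $\hat P^{(d,m-d)}=2^{-d}\sum_{\bu}f(\bar X_{B^d_\bu})$ and $\hat Q^{(d,m-d)}=2^{-d}\sum_{\bu}f(\bar X_{B'^{\,d}_\bu})$.
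\end{algorithm}

Let $\hat I(A,a)$ be the output when $X$ is replaced by $X+AZ+a$, and put
\[
\MSE_N(A,a)=\E\bigl(\hat I(A,a)-I(A,a)\bigr)^2.
\]
More generally, let $\hat I[g]$ be the output when $(X,f)$ is replaced by $(W,g)$, and let $I[g]=\E g(\E[W\mid Y])$. The error $\mathcal E[g]=\hat I[g]-I[g]$ is linear in $g$, so $\mathcal E$ is a random signed measure with bounded support. Averages commute with affine maps, so $\hat I(A,a)-I(A,a)=\mathcal E[g]$ for $g(x,z)=f(x+Az+a)$.

A stratum $B^d_\bu$ contains $n_d=2^{m-d}$ samples. Pairing it with its two index halves gives
\begin{equation}\label{eq:mlmc}
\hat I[g]=\frac1N\sum_{i=1}^Ng(W^{(i)})+\sum_{d=0}^{m-1}\hat\Delta_d[g],\qquad
\hat\Delta_d[g]=\frac1{2^d}\sum_{\bu}\Bigl(g(\bar W_{B^d_\bu})-\frac12\sum_{p=0}^1g(\bar W_{B'^{\,d+1}_{\bu{:}p}})\Bigr).
\end{equation}
This is the antithetic multilevel estimator studied in \cite{GG}, with strata in place of conditional samples.

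\begin{remark}\label{rem:cond}
By (A1), ties have probability zero. Let $\mathcal Y$ be the unordered set of outer samples. It determines the strata as sets of points. Given $\mathcal Y$, the inner samples attached to the points are independent with laws $\rho_y$, and the indices form an independent uniform permutation. Hence, at any fixed depth, the index halvings of the strata are independent and uniform.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

Our main result bounds the MSE integrated over the perturbations.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $\Omega$ be a bounded measurable set of pairs $(A,a)$.
\begin{enumerate}
\item If $f$ is Lipschitz, then
\[
\int_\Omega\MSE_N(A,a)\,dA\,da=O\bigl(N^{-4/K}+N^{-(\kappa+2)/(K+2)}\bigr).
\]
\item If $f$ is convex, then
\[
\int_\Omega\MSE_N(A,a)\,dA\,da=O\bigl(N^{-1}+N^{-4/K}+N^{-(\kappa+3)/(K+2)}\bigr),
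\]
with an extra factor $\log N$ in the single case $\kappa=1+8/K$.
\end{enumerate}
In both cases, for Lebesgue almost every $(A,a)$, $\MSE_N(A,a)$ itself satisfies the stated bound multiplied by $(\log N)^2$, with a constant depending on $(A,a)$.
\end{theorem}

\begin{remark}
With $Z=Y$, the theorem gives \eqref{eq:target} for every Lipschitz $f$. For EVSI, $\kappa\ge K-1$ suffices, apart from the logarithm when $(K,\kappa)=(4,3)$. Algorithm~\ref{alg} uses $Y$ only through the ranks of its coordinates. As in \cite{HG}, one may therefore transform each coordinate monotonically before checking the assumptions, and (A1) becomes a condition on the copula.
\end{remark}

\begin{remark}\label{rem:A3}
Often (A3) only needs to be checked for $T=\E[Z\mid Y]$. If $Z-\E[Z\mid Y]$ is independent of $Y$, this follows by conditioning on the noise. It is also true if $Z$ has uniformly bounded conditional densities. To see this, fix $Y$, let $S$ be the centered convex combination, and let $\sigma$ be the Euclidean norm of its weights. The maximum $M(\cdot)$ of a density on $\R^L$ satisfies $M(\sum_jS_j)^{-2/L}\ge e^{-1}\sum_jM(S_j)^{-2/L}$ for independent $S_j$ \cite{BC}. Tilting by $e^{t\cdot S}$ with $\|t\|=1/\sigma$ changes the density of each summand by a bounded factor, and $\E e^{t\cdot S}\le C$ by Hoeffding's lemma. Thus $S$ has conditional density at most $C\sigma^{-L}e^{-\|z\|/\sigma}$, whatever the value of $Y$, and we are back in the independent case.
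\end{remark}

The proof uses two lemmas. The first bounds all moments of the diameters of the strata. It uses order statistics in the way that is usual for median trees \cite[Chapter~20]{DGL}.

\begin{lemma}\label{lem:diam}
Let $\delta^d_\bu=\diam\{Y^{(i)}:i\in B^d_\bu\}$. Under (A1), for each integer $q\ge1$ we have $\E(\delta^d_\bu)^q\le C_q2^{-qd/K}$, uniformly in $m$, $d\le m$ and $\bu$.
\end{lemma}

\begin{proof}
Fix $\bu$ and define boxes $[0,1]^K=\Gamma_0\supset\dots\supset\Gamma_d$ along its path. To obtain $\Gamma_{i+1}$, cut $\Gamma_i$ in the splitting coordinate at the nearest sample of the \emph{discarded} half. By induction and the standard properties of order statistics, given $\Gamma_0,\dots,\Gamma_i$, the $n_i$ retained points, in random order, are i.i.d.\ from the law of $Y$ conditioned on $\Gamma_i$. Moreover, the ratios $\theta_i$ of the probability mass of $\Gamma_{i+1}$ to that of $\Gamma_i$ are independent, with $\theta_i\sim\mathrm{Beta}(n_i/2+1,n_i/2)$. In particular,
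\begin{equation}\label{eq:beta}
1\le\E(2\theta_i)^q=\prod_{l=1}^{q}\Bigl(1+\frac{l}{n_i+l}\Bigr)\le e^{q^2/n_i},\qquad \E(\theta_i-\tfrac12)^2\le\frac C{n_i}.
\end{equation}
Let $\theta_i'$ be the corresponding ratio of side lengths. The logarithm of the density is H\"older continuous with some exponent $\alpha$, so
\[
\theta_i'\le\theta_i\exp\bigl(C(\diam\Gamma_i)^\alpha\bigr),\qquad 1-\theta_i'\ge c(1-\theta_i).
\]
Let $\Xi$ count the indices $i<d$ with $\theta_i>3/4$. These events are independent, and their probabilities sum to at most $C\sum_i1/n_i\le C$. Hence $\E e^{t\Xi}\le C_t$ for every $t$. The second inequality above gives
\[
\diam\Gamma_i\le\sqrt K\,(1-c/4)^{\max(0,\lfloor i/K\rfloor-\Xi)},
\]
so $\sum_i(\diam\Gamma_i)^\alpha\le C(1+\Xi)$. By the first inequality, each side of $\Gamma_d$ is at most $e^{C(1+\Xi)}$ times a product of at least $\lfloor d/K\rfloor$ of the $\theta_i$. The Cauchy--Schwarz inequality and \eqref{eq:beta} finish the proof.
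\end{proof}

The second lemma says that the error of using a stratum in place of conditional samples is a product of an inner and an outer factor. For even $n$, let $\eta$ be uniform among the vectors in $\{-1,1\}^n$ with sum zero. For $w=(w_1,\dots,w_n)$ with entries in the ball of (A2), put
\[
\bar w=\frac1n\sum_jw_j,\qquad V=\frac1n\sum_j\eta_jw_j,\qquad R_g(w)=g(\bar w)-\E_\eta\, g(\bar w+V).
\]
The two halves of a uniform halving have means $\bar w\pm V$. One can generate $\eta$ by pairing the indices at random and tossing a coin in each pair, which shows that
\begin{equation}\label{eq:V}
\E_\eta V=0,\qquad\E_\eta\|V\|^4\le Cn^{-2}.
\end{equation}
We write $\langle\mu_1\cdots\mu_n\rangle=\int R_g\,d(\mu_1\otimes\dots\otimes\mu_n)$, which is symmetric and multilinear, and $\Delta_n(y)=\langle\rho_y^{\,n}\rangle$.

Let $\tau$ be independent of $\eta$, and equal to $0$, equal to $1$, or uniform on $[0,1]$, each with probability $1/3$. Let $T(w)\in\R^L$ be the $z$-component of the convex combination $\bar w+\tau V=n^{-1}\sum_j(1+\tau\eta_j)w_j$. Denote by $\sigma_{n,y}$ the law of $T(w)$ when the $w_j$ are i.i.d.\ from $\rho_y$. Finally, let $\mathcal Z\subset\R^L$ be the projection of the ball of (A2), and for $F\ge0$ put $F_t(z)=\sup\{F(z'):z'\in\mathcal Z,\ \|z'-z\|\le t\}$.

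\begin{lemma}\label{lem:mixed}
Let $\lambda\ge1$, let $F$ be continuous, and let $g\in C^4$ satisfy $\|D^kg(x,z)\|\le\lambda^kF(z)$ for $0\le k\le4$. Let $\{y_1,\dots,y_n\}$ have diameter $\delta$, and let $y$ be any of these points. Under (A2),
\[
\Bigl|\langle\rho_{y_1}\cdots\rho_{y_n}\rangle-\frac1n\sum_{j=1}^n\Delta_n(y_j)\Bigr|
\le C\min\Bigl(1,\frac{\lambda^2}n\Bigr)\min(1,\lambda\delta)^2\Bigl(\int F_{\beta\delta}^2\,d\sigma_{n,y}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\epsilon=\min(1,\lambda^2/n)$ and $\Phi(w)=(\E_{\eta,\tau}F(T(w))^2)^{1/2}$, and let $\Phi^*$ be the last factor in the statement. We first show that
\begin{equation}\label{eq:pointwise}
|R_g(w)|\le C\epsilon\,\Phi(w),\qquad\|\partial_{w_1}\partial_{w_2}R_g(w)\|\le C\lambda^2n^{-2}\epsilon\,\Phi(w).
\end{equation}
With $\chi=(1+\eta_1)(1+\eta_2)\in[0,4]$, we have
\[
n^2\partial_{w_1}\partial_{w_2}R_g(w)=D^2g(\bar w)-\E_\eta\bigl[\chi D^2g(\bar w+V)\bigr].
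\]
Both bounds are thus immediate with $1$ in place of $\epsilon$. To obtain $\lambda^2/n$, expand $g$ and $D^2g$ to first order around $\bar w$. By \eqref{eq:V} and the Cauchy--Schwarz inequality, the integral remainders contribute at most $C\lambda^2\Phi(w)/n$ and $C\lambda^4\Phi(w)/n$, respectively. The other terms of $R_g$ cancel. Since $\E\eta_i\eta_j=-1/(n-1)$ for $i\ne j$ and odd moments of $\eta$ vanish,
\[
1-\E_\eta\chi=\frac1{n-1},\qquad\E_\eta[\chi V]=\frac{w_1+w_2-2\bar w}{n-1}.
\]
The other terms of $n^2\partial_{w_1}\partial_{w_2}R_g$ are therefore at most $C(\lambda^2+\lambda^3)\Phi(w)/n$. This proves \eqref{eq:pointwise}.

Let $w_1^*,\dots,w_n^*$ be i.i.d.\ from $\rho_y$. If a random $w$ satisfies $\|w_j-w_j^*\|\le\beta\delta$ for all $j$, then $\|T(w)-T(w^*)\|\le\beta\delta$, and hence
\begin{equation}\label{eq:Phi}
\E\Phi(w)\le\Phi^*.
\end{equation}
By (A2), any product of $n$ laws taken from $\rho_{y_1},\dots,\rho_{y_n}$, with repetitions allowed, can be realized by such a $w$. So the left side of the lemma is at most $C\epsilon\Phi^*$.

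To gain the factor $(\lambda\delta)^2$, let $\mu_1,\dots,\mu_n$ be a uniform random permutation of $\rho_{y_1},\dots,\rho_{y_n}$, and put $H_k=\E\langle\mu_1^k\mu_2\cdots\mu_{n-k+1}\rangle$. We must bound $H_n-H_1$. Exchangeability gives Hurwitz's identity
\begin{align*}
H_{k+1}-H_k&=\E\langle\mu_1^k(\mu_1-\mu_2)\mu_3\cdots\mu_{n-k+1}\rangle
=\tfrac12\E\langle(\mu_1^k-\mu_2^k)(\mu_1-\mu_2)\mu_3\cdots\mu_{n-k+1}\rangle\\
&=\frac12\sum_{l=0}^{k-1}\E\langle(\mu_1-\mu_2)^2\mu_1^l\mu_2^{k-1-l}\mu_3\cdots\mu_{n-k+1}\rangle.
\end{align*}
Consider one bracket in the last sum. For $j=1,2$, couple $w_j^*$ with both $w_j'\sim\mu_1$ and $w_j''\sim\mu_2$. Couple the remaining arguments as before, independently over $j$. The bracket is the expectation of a mixed second difference of $R_g$, that is, of an integral of $\partial_{w_1}\partial_{w_2}R_g$ over the segments $[w_1'',w_1']$ and $[w_2'',w_2']$. These segments have length at most $2\beta\delta$ and stay within $\beta\delta$ of $w_1^*$ and $w_2^*$. By \eqref{eq:pointwise} and \eqref{eq:Phi}, the bracket is at most $C(\lambda\delta)^2n^{-2}\epsilon\Phi^*$ in modulus. Summing over $1\le k<n$ involves fewer than $n^2$ brackets, and the lemma follows.
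\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $(A,a)\in\Omega$, $f$ is evaluated only in a fixed ball. We multiply $f$ by a smooth cutoff equal to one on that ball, and keep the name $f$. The Fourier transform of $a\mapsto\hat I(A,a)-I(A,a)$ at $\omega\in\R^J$ is then $\mathcal Ff(\omega)\,\mathcal E[e_{(\omega,A^\top\omega)}]$. On a bounded set of matrices, Lebesgue measure is at most a constant times the standard Gaussian measure. Under the latter, $A^\top\omega$ is distributed as $\|\omega\|\zeta$, where $\zeta$ has the standard Gaussian law $\gamma$ on $\R^L$. Plancherel's theorem gives
\begin{equation}\label{eq:plancherel}
\int_\Omega\MSE_N\le C\int_{\R^J}|\mathcal Ff(\omega)|^2\,\E\|\mathcal E\|_\omega^2\,d\omega,
\qquad\text{where }\|\mu\|_\omega^2=\int\bigl|\mu[e_{(\omega,\|\omega\|\zeta)}]\bigr|^2\gamma(d\zeta).
\end{equation}

Fix $\omega$ and put $\lambda=\max(1,\|\omega\|)$. Let $\bar W_n$ be the mean of $n$ copies of $W$ that are i.i.d.\ conditionally on $Y$. Then $\E\Delta_n(Y)=\E g(\bar W_n)-\E g(\bar W_{n/2})$. These differences telescope, so \eqref{eq:mlmc} yields $\mathcal E=\mathcal E_0+\sum_{d<m}(\mathcal V_d+\mathcal B_d)$, where
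\begin{align*}
\mathcal E_0[g]&=\frac1N\sum_ig(W^{(i)})-\E g(W)+\E g(\bar W_N)-I[g],\\
\mathcal V_d[g]&=\hat\Delta_d[g]-\E\bigl[\hat\Delta_d[g]\mid\mathcal Y\bigr]+\frac1N\sum_i\Delta_{n_d}(Y^{(i)})-\E\Delta_{n_d}(Y),\\
\mathcal B_d[g]&=\E\bigl[\hat\Delta_d[g]\mid\mathcal Y\bigr]-\frac1N\sum_i\Delta_{n_d}(Y^{(i)}).
\end{align*}

\underline{A bound on $\mathcal E_0$ and $\mathcal V_d$:}
Take $g=e_\xi$. It is $\|\xi\|$-Lipschitz, so $\E|\mathcal E_0[e_\xi]|^2\le C\|\xi\|^2/N$. A stratum of size $n$ contributes $e_\xi(\bar w)(1-\cos(\xi\cdot V))$ to the sum defining $\hat\Delta_d[e_\xi]$. By \eqref{eq:V}, this has second moment at most $C\min(1,\|\xi\|^2/n)^2$, and $|\Delta_n(y)|^2$ obeys the same bound. The $N/n_d$ strata are independent given $\mathcal Y$ by Remark~\ref{rem:cond}. Therefore
\[
\sum_d\bigl(\E|\mathcal V_d[e_\xi]|^2\bigr)^{1/2}\le C\sum_d\sqrt{\frac{n_d}N}\min\Bigl(1,\frac{\|\xi\|^2}{n_d}\Bigr)\le\frac{C\|\xi\|}{\sqrt N}.
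\]
Minkowski's inequality and integration over $\zeta$ give
\begin{equation}\label{eq:stoch}
\E\Bigl\|\mathcal E_0+\sum_d\mathcal V_d\Bigr\|_\omega^2\le\frac{C\lambda^2}N.
\end{equation}

\underline{A bound on $\mathcal B_d$:}
Write $n=n_d$, $h=(n/N)^{1/K}$ and $r=\max(1/\lambda,h)\le1$. By duality, $\|\mathcal B_d\|_\omega$ is the supremum of $|\mathcal B_d[g]|$ over the functions
\[
g(x,z)=e^{\ii\omega\cdot x}\psi(z),\qquad\psi(z)=\int v(\zeta)e^{\ii\|\omega\|\zeta\cdot z}\gamma(d\zeta),\qquad\|v\|_{L^2(\gamma)}\le1.
\]
Lemma~\ref{lem:mixed} applies to such $g$ with $F=C\max_{k\le4}\lambda^{-k}\|D^k\psi\|$. Let $Q$ run over those cubes of a grid of mesh $r$ that meet $\mathcal Z$, and put $c_Q=\sup_QF$. We claim that
\begin{equation}\label{eq:sob}
\sum_Qc_Q^2\le C.
\end{equation}
If $\|\omega\|<1$, then $r=1$, $F\le C$, and the number of cubes is bounded. If $\|\omega\|\ge1$, the Fourier transform of $\psi(\cdot/\lambda)$ is a constant multiple of $v$ times the Gaussian density. Each Sobolev norm of $\psi(\cdot/\lambda)$ is thus bounded, and Sobolev's embedding on unit cubes gives \eqref{eq:sob} for mesh $1/\lambda$. A cube of that mesh meets a bounded number of cubes of mesh $r$, so the claim follows.

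Put $k_Q(z)=(1+\dist(z,Q)/r)^{-2K}$. Then $F_t(z)^2\le(1+t/r)^{2K}\sum_Qc_Q^2k_Q(z)$. Let $\delta_i$ be the diameter of the stratum of depth $d$ containing $i$, and let
\[
\pi_Q=\frac1N\sum_i\int k_Q\,d\sigma_{n,Y^{(i)}},\qquad \epsilon_d=\min\Bigl(1,\frac{\lambda^2}n\Bigr)\min(1,\lambda h)^2.
\]
By Remark~\ref{rem:cond}, $\mathcal B_d[g]$ is the average over the strata of the differences in Lemma~\ref{lem:mixed}. We apply that lemma with each point of a stratum as $y$, and average. Since $\min(1,\lambda\delta_i)\le(1+\delta_i/h)\min(1,\lambda h)$ and $r\ge h$, we obtain
\[
|\mathcal B_d[g]|\le\frac{C\epsilon_d}N\sum_i\Bigl(1+\frac{\delta_i}h\Bigr)^{K+2}\Bigl(\sum_Qc_Q^2\int k_Q\,d\sigma_{n,Y^{(i)}}\Bigr)^{1/2}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:sob} remove the dependence on $g$:
\begin{equation}\label{eq:Bd}
\|\mathcal B_d\|_\omega^2\le C\epsilon_d^2\,\Bigl(\frac1N\sum_i\Bigl(1+\frac{\delta_i}h\Bigr)^{2K+4}\Bigr)\max_Q\pi_Q.
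\end{equation}
The middle factor has a bounded second moment by Lemma~\ref{lem:diam}. Each $\pi_Q$ is an average of $N$ i.i.d.\ variables in $[0,1]$. Applying (A3) to dyadic neighborhoods of $Q$ gives $\E\pi_Q\le C\sum_{j\ge0}2^{-2Kj}(2^jr)^\kappa\le Cr^\kappa$, and so $\E e^{N\pi_Q}\le e^{CNr^\kappa}$. There are at most $CN^L$ cubes. By Markov's inequality and a union bound,
\[
\PP\bigl(\max_Q\pi_Q>C(r^\kappa+m/N)+t/N\bigr)\le e^{-t}\qquad(t\ge0).
\]
Taking expectations in \eqref{eq:Bd} and using the Cauchy--Schwarz inequality once more,
\begin{equation}\label{eq:level}
\E\|\mathcal B_d\|_\omega^2\le C\epsilon_d^2\,(r^\kappa+m/N).
\end{equation}

\underline{Summation over the depths:}
If $n\ge m$, then $r^\kappa\ge h^K\ge m/N$, and the term $m/N$ in \eqref{eq:level} can be dropped. For $n<m$ we use $\epsilon_d\le\lambda h$. The total contribution of that term to $\sum_d(\E\|\mathcal B_d\|_\omega^2)^{1/2}$ is then at most $C\lambda(m/N)^{1/K+1/2}\le C\lambda/\sqrt N$. For the main term, put
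\[
s_0=\min\Bigl(\frac2K,\frac23\Bigr),\qquad s_1=\frac{\kappa+2}{2(K+2)},\qquad
\Psi(x)=\begin{cases}x^{s_0}&\text{if }0<x\le1,\\x^{s_1}&\text{if }x\ge1.\end{cases}
\]
Both exponents lie in $(0,1)$, and $s_1\ge\kappa/(2K)$. With $t=n/\lambda^2$ we have $(\lambda h)^K=t\lambda^{K+2}/N$, and so
\[
\epsilon_d\,r^{\kappa/2}\le\lambda^{-\kappa/2}\min(1,1/t)\,\Psi\bigl((\lambda h)^K\bigr)
\le\lambda^{-\kappa/2}\,\Psi(\lambda^{K+2}/N)\,\min(1,1/t)\max(t^{s_0},t^{s_1}).
\]
As $d$ varies, $t$ runs through a geometric progression of ratio $2$, along which the product of the last two factors has a bounded sum. Together with \eqref{eq:stoch}, this proves
\begin{equation}\label{eq:master}
\E\|\mathcal E\|_\omega^2\le CG(\lambda),\qquad G(\lambda)=\frac{\lambda^2}N+\lambda^{-\kappa}\,\Psi(\lambda^{K+2}/N)^2.
\end{equation}

\underline{Integration over the frequencies:}
Put $\Lambda=N^{1/(K+2)}$. The second term of $G(\lambda)$ equals $\lambda^{-\kappa}(\lambda^{K+2}/N)^{2s_0}$ for $\lambda\le\Lambda$, and $\lambda^2N^{-2s_1}$ for $\lambda\ge\Lambda$.

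For the first item, let $s=\min(4/K,2s_1)$. Then $s\le\min(1,2s_0)$ and $(K+2)s\le\kappa+2$, so $G(\lambda)\le2\lambda^2N^{-s}$ for all $\lambda\ge1$. A compactly supported Lipschitz function satisfies $\int(1+\|\omega\|^2)|\mathcal Ff|^2<\infty$. The first item now follows from \eqref{eq:plancherel} and \eqref{eq:master}.

For the second item, recall that the gradient of a finite convex function is locally bounded and locally of bounded variation \cite[Section~6.3]{EG}. After the cutoff, this gives $\|\nabla f(\cdot+t)-\nabla f\|_{L^2}^2\le C\|t\|$. Take $t$ of length $1/\lambda$ along each coordinate axis and apply Plancherel's theorem, to get
\[
\int_{\lambda\le\|\omega\|<2\lambda}|\mathcal Ff(\omega)|^2\,d\omega\le C\lambda^{-3}.
\]
The function $G$ varies by a bounded factor on $[\lambda,2\lambda]$, so \eqref{eq:plancherel} is at most $C\sum_{\lambda=1,2,4,\dots}\lambda^{-3}G(\lambda)$. The first term of $G$ contributes $O(N^{-1})$. The second contributes $O(\Lambda^{-\kappa-3})$ from $\lambda\ge\Lambda$. For $\lambda<\Lambda$ it produces a geometric progression with first term $N^{-2s_0}$ and last term of order $\Lambda^{-\kappa-3}$. Its sum is $O(N^{-2s_0}+\Lambda^{-\kappa-3})$, unless the ratio is one, when it is $O(N^{-2s_0}\log N)$. For $K\le2$ we have $N^{-2s_0}\log N=O(N^{-1})$. For $K\ge3$ we have $2s_0=4/K$, and the ratio is one exactly when $\kappa=1+8/K$. This proves the second item.

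Finally, if $r_N$ denotes the bound just proved, then $\sum_m\MSE_{2^m}/(m^2r_{2^m})$ is integrable on bounded sets. It is therefore finite almost everywhere, which is the last assertion.
\end{proof}

The gain from averaging over $A$ is the factor $r^\kappa$ in \eqref{eq:level}. It expresses that errors made in distant strata are nearly orthogonal as functions of $(A,a)$. For particular slopes these errors can add up instead, as we show next.

\section{Lower Bounds}\label{sec:lower}

We use two test problems to find the limits of Theorem~\ref{thm:main}.

\subsection{Test Problems}
In both problems, $Y$ is uniform on $[0,1]^K$, $J=1$ and $f(x)=\max(x,0)$. Thus the decision is whether to take an action with net benefit $X+A\cdot Z+a$. We put $\Omega_0=\{\|A\|\le1,\ |a|\le5\sqrt L\}$.

\begin{problem}[linear model]\label{p:lin}
Let $1\le L\le K$, $X=0$ and $Z=(Y_1,\dots,Y_L)+\varepsilon$, where $\varepsilon$ is uniform on $[-3,3]^L$ and independent of $Y$.
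\end{problem}

The assumptions hold with $\kappa=L$ by Remark~\ref{rem:A3}. The EVSI is positive on the open set $\mathcal U$ of pairs $(A,a)$ for which $A\cdot y+a$ takes both signs on $[0,1]^L$.

\begin{problem}[unknown regression function]\label{p:reg}
Let $L=K$ and $Z=Y$. Let $X$ have conditional density $(1+\phi(y)x)/2$ on $[-1,1]$, where $\phi$ is an unknown $1$-Lipschitz function with $|\phi|\le1/2$.
\end{problem}

Here the assumptions hold uniformly in $\phi$, with $\kappa=K$ and, by the quantile coupling, $\beta=\sqrt2$.

\subsection{Results and discussion}

\begin{theorem}\label{thm:lower}
In Problem~\ref{p:lin}, the following hold.
\begin{enumerate}
\item For large $N$, $\int_{\Omega_0}\MSE_N\ge c\,(N^{-1}+N^{-4/K}+N^{-(L+3)/(K+2)})$.
\item For large $N$ and all $0\le d\le m$, $\int_{\Omega_0}\E\bigl(\hat P^{(d,m-d)}(A,a)-I(A,a)\bigr)^2\ge cN^{-4/(K+2)}$.
\item If $K\ge3$, then for all $(A,a)$ in a dense $G_\delta$ subset of $\mathcal U$,
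\[
\limsup_{N\to\infty}N^s\,\MSE_N(A,a)=\infty\qquad\text{for every }s>\frac4{K+2}.
\]
\end{enumerate}
In Problem~\ref{p:reg}, the following holds.
\begin{enumerate}\setcounter{enumi}{3}
\item Every estimator $\tilde I(A,a)$ based on $N$ i.i.d.\ joint samples satisfies
\[
\sup_\phi\int_{\Omega_0}\E\bigl(\tilde I(A,a)-I(A,a)\bigr)^2\ge cN^{-8/(K+4)}.
\]
\end{enumerate}
\end{theorem}

For Problem~\ref{p:lin}, let $\mu_N=\E\mathcal E$ be the bias, regarded as a signed measure on $[-3,4]^L$. The next lemma shows that the estimator treats certain high frequencies as if they were zero.

\begin{lemma}[aliasing]\label{lem:alias}
Let $K\ge3$ and $k\in\mathbb Z^L\setminus\{0\}$. Let $N\to\infty$ along any sequence of powers of two, and let $\omega=2\pi2^j$, with $j=j(N)\in\mathbb N$, satisfy $\omega^{K+2}/N\to\infty$ and $\omega^K/N\to0$. Then, for every smooth $\chi$ on $\R^L$,
\[
\mu_N[\chi\,e_{\omega k}]\longrightarrow\int_{[0,1]^L}\chi(y)\,dy.
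\]
\end{lemma}

\begin{proof}
We may assume that $\chi$ has compact support. By Fourier inversion and dominated convergence, it suffices to prove, for $\xi=\omega k+\zeta$ and every $\zeta\in\R^L$, that
\begin{equation}\label{eq:alias}
|\mu_N[e_\xi]|\le C(1+\|\zeta\|)\qquad\text{and}\qquad\mu_N[e_\xi]\to\int_{[0,1]^L}e_\zeta.
\end{equation}
If $\|\zeta\|>\omega/2$, the inequality follows from $|\mu_N[e_\xi]|\le2m+2\le C\omega$. Assume that $\|\zeta\|\le\omega/2$.

Follow an independent uniform random path in the tree. Let $U_d$ and $U_d'$ be the means of $(Y_1,\dots,Y_L)$ over the sets $B^d_\bu$ and $B'^{\,d}_\bu$ on this path. Since the noise is independent of $Y$,
\begin{equation}\label{eq:char}
\E\hat I[e_\xi]=\sum_{d=0}^m\varphi_d\,\E e_\xi(U_d)-\sum_{d=1}^m\varphi_d\,\E e_\xi(U_d'),\qquad\varphi_d=\prod_{l=1}^L\sinc(3\xi_l/n_d)^{n_d},
\end{equation}
where $\sinc x=(\sin x)/x$. Put $d_1=K(j-1)$, so that $2^{d_1}=(\omega/4\pi)^K$ and $d_1<m$ for large $N$. Some coordinate of $\xi$ is at least $\omega/2$ in modulus. The inequality $|\sinc x|\le(1+x^2/3)^{-1/2}$ and Bernoulli's inequality give $|\varphi_d|\le2\sqrt{n_d}/\omega$. The terms of \eqref{eq:char} with $d>d_1$ thus sum to $O((N/\omega^{K+2})^{1/2})=o(1)$.

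For the other terms, compare the box $\Gamma_d$ from Lemma~\ref{lem:diam} with the dyadic box obtained by cutting at midpoints along the same path. The cut at depth $i$ increases the largest displacement between corresponding faces by at most $|\theta_i-1/2|\diam\Gamma_i$. Given $\Gamma_d$, the points of the stratum are i.i.d.\ uniform in $\Gamma_d$, and so are those of either index half. Let $c_d$ consist of the first $L$ coordinates of the center of the dyadic box. The proof of Lemma~\ref{lem:diam} gives $\E(\diam\Gamma_i)^2\le C4^{-i/K}$, so \eqref{eq:beta} and $K\ge3$ imply
\[
\E\|U_d-c_d\|+\E\|U'_{d+1}-c_d\|\le C\sum_{i\le d}2^{-i/K}n_i^{-1/2}\le CN^{-1/2}2^{d(1/2-1/K)}.
\]
Replacing $U_d$ by $c_d$ and $U_d'$ by $c_{d-1}$ for all $d\le d_1$ therefore changes \eqref{eq:char} by $O((\omega^K/N)^{1/2})=o(1)$. For these $d$ we have $c_d\in2^{-j}\mathbb Z^L$, so that $e_\xi(c_d)=e_\zeta(c_d)$. Writing $\alpha_d=\E e_\zeta(c_d)$, we arrive at
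\[
\E\hat I[e_\xi]=\varphi_0\alpha_0+\sum_{d=1}^{d_1}\varphi_d(\alpha_d-\alpha_{d-1})+o(1),
\]
uniformly in $\|\zeta\|\le\omega/2$. The $\alpha_d$ do not depend on $N$. They satisfy $|\alpha_d-\alpha_{d-1}|\le C\|\zeta\|2^{-d/K}$ and, being Riemann sums, tend to $\int_{[0,1]^L}e_\zeta$. Also $|\varphi_d|\le1$, and $\varphi_d\to1$ for fixed $d$ because $\omega^2/N\to0$. Finally, $I[e_\xi]=\int_{[0,1]^L}e_\xi$ is bounded and tends to zero for fixed $\zeta$. This proves \eqref{eq:alias}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mu$ be a signed measure on $[-3,4]^L$ that annihilates affine functions. The biases of $\hat I$ and $\hat P^{(d,m-d)}$ are of this kind, since both estimators reduce to a sample mean for affine $g$. Put $b(A,a)=\int\max(A\cdot z+a,0)\,\mu(dz)$. For $\|A\|\le1$, the function $b(A,\cdot)$ vanishes outside $[-4\sqrt L,4\sqrt L]$, and its second derivative is the image of $\mu$ under $z\mapsto-A\cdot z$. Plancherel's theorem and polar coordinates give
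\[
\int_{\Omega_0}b^2=\frac1{2\pi}\int_{\|A\|\le1}\int_\R\frac{|\mu[e_{tA}]|^2}{t^4}\,dt\,dA=c\int_{\R^L}\frac{|\mu[e_\xi]|^2}{\|\xi\|^{L+3}}\,d\xi.
\]
Hence, for every smooth compactly supported $g$,
\begin{equation}\label{eq:dual}
|\mu[g]|^2\le C\|g\|_{H^{(L+3)/2}}^2\int_{\Omega_0}b^2.
\end{equation}
We write $b_N$ for $b$ when $\mu=\mu_N$, so that $\MSE_N\ge b_N^2$.

We shall test with a fixed $g_2$ that equals $z_1^2$ on $[-3,4]^L$. Let $v_d$ be the expected variance of the first coordinate of a uniform point in $\Gamma_d$. The first side of $\Gamma_d$ is a product of $\lceil d/K\rceil$ of the $\theta_i$, so \eqref{eq:beta} gives
\begin{equation}\label{eq:vd}
1\le12\cdot4^{\lceil d/K\rceil}v_d\le e^{4/n_d}.
\end{equation}

\underline{The first item:}
For $a\ge4\sqrt L$, the estimator is the sample mean of $A\cdot Z+a$, with variance at least $3\|A\|^2/N$. This gives the term $N^{-1}$, which dominates when $K\le2$. Let $K\ge3$. In a stratum of depth $d$, the first coordinate of $V$ has second moment $(v_d+3)/n_d$. By \eqref{eq:mlmc} and \eqref{eq:vd},
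\[
\mu_N[g_2]=3-\sum_{d<m}\frac{v_d+3}{n_d}\le\frac3N-\frac{v_{m-1}}2\le-cN^{-2/K}
\]
for large $N$, and \eqref{eq:dual} gives the term $N^{-4/K}$. Next, take $k=(1,0,\dots,0)$ and a cutoff $\chi$ equal to one on $[0,1]^L$. Lemma~\ref{lem:alias} and \eqref{eq:dual} show that $\liminf\omega^{L+3}\int_{\Omega_0}b_N^2>0$ for every sequence allowed in that lemma. Recall that $\Lambda=N^{1/(K+2)}$. If $\Lambda^{L+3}\int_{\Omega_0}b_N^2$ tended to zero along a subsequence, letting $\omega/\Lambda\to\infty$ slowly enough would contradict this. The third term follows.

\underline{The second item:}
With $n=n_d$, the bias of $\hat P^{(d,m-d)}$ at $g_2$ is
\[
\frac3n-\Bigl(1-\frac1n\Bigr)v_d=\frac{36-\vartheta t}{12n},\qquad t=n4^{-\lceil d/K\rceil},\qquad1-\frac1n\le\vartheta\le e^{4/n}.
\]
Since $t$ is an integer power of two, either $t\le32$ or $t\ge64$. For $n$ above a fixed threshold we have $\vartheta\in[0.9,1.1]$, and so $|36-\vartheta t|\ge c\max(1,t)$. Below the threshold, the same holds for large $N$ because $t\to0$. The modulus of the bias is thus at least $c\max(1/n,(n/N)^{2/K})\ge cN^{-2/(K+2)}$, and \eqref{eq:dual} applies.

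\underline{The third item:}
For rational $s>4/(K+2)$ and $M\in\mathbb N$, consider the set of $(A,a)\in\mathcal U$ such that $b_N(A,a)^2\le MN^{-s}$ for all $N$. It is closed in $\mathcal U$. By Baire's theorem, it suffices to show that its interior is empty. Otherwise it contains a rational $A$ together with an interval of values of $a$. As $b_N$ is positively homogeneous, there are then $k\in\mathbb Z^L\setminus\{0\}$ and an open interval $\mathcal I$ with $(k,-t)\in\mathcal U$ and $|b_N(k,-t)|\le CN^{-s/2}$ for all $t\in\mathcal I$.

Take a nonzero smooth $\chi_0\ge0$ with compact support in $\mathcal I$. Let $\psi(t)=\chi_0(t)e^{\ii\omega t}$, where $\omega=2\pi2^j$ is of order $\Lambda\log N$. Since $\psi(x)=\int\psi''(t)\max(x-t,0)\,dt$,
\[
\Bigl|\int\psi(k\cdot z)\,\mu_N(dz)\Bigr|=\Bigl|\int_{\mathcal I}\psi''(t)\,b_N(k,-t)\,dt\Bigr|\le C\omega^2N^{-s/2}\longrightarrow0.
\]
By Lemma~\ref{lem:alias}, the left side tends to $\int_{[0,1]^L}\chi_0(k\cdot y)\,dy$, which is positive by the definition of $\mathcal U$. This is a contradiction.

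\underline{The fourth item:}
For $|x|\le R$ we have $\int_{-R}^R\max(x+a,0)\,da=(x+R)^2/2$. Since $\E[X\mid Y]=\phi(Y)/3$ and $\Omega_0$ is symmetric in $A$, every $\phi$ with mean zero satisfies $\int_{\Omega_0}I=c_1+c_2\int\phi^2$, where $c_1$ and $c_2>0$ do not depend on $\phi$. Let $\mathcal R$ be the supremum in the statement. Then $S=\int_{\Omega_0}\tilde I-c_1$ estimates $c_2\int\phi^2$ with MSE at most $C\mathcal R$.

Fix a nonzero $\phi_0\in C_c^\infty((0,1)^K)$ with mean zero that is admissible in Problem~\ref{p:reg}. Put $M=\lceil N^{2/(K+4)}\rceil$ and
\[
\phi_\eta(y)=\frac1M\sum_{l\in\{0,\dots,M-1\}^K}\eta_l\,\phi_0(My-l),
\]
where the $\eta_l$ are now independent fair signs. Each $\phi_\eta$ is admissible, and $\int\phi_\eta^2=M^{-2}\int\phi_0^2$. Let $\E_0$ denote expectation under $\phi=0$, and let $\mathcal L$ be the likelihood ratio of the mixture over $\eta$. With an independent copy $\eta'$,
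\[
\E_0\mathcal L^2=\E_{\eta,\eta'}\Bigl(1+\frac13\int\phi_\eta\phi_{\eta'}\Bigr)^N\le\cosh\bigl(CNM^{-K-2}\bigr)^{M^K}\le\exp\bigl(CN^2M^{-K-4}\bigr)\le C.
\]
Therefore $cM^{-2}-C\sqrt{\mathcal R}\le\E_0[\mathcal LS]\le C(\E_0S^2)^{1/2}\le C\sqrt{\mathcal R}$, and $\mathcal R\ge cM^{-4}$.
\end{proof}

The first item shows that the convex bound of Theorem~\ref{thm:main} has the exact order for every integer $1\le\kappa\le K$. The only gap is the logarithm at $(K,\kappa)=(4,3)$ and $(8,2)$. By the second item, the improvement over the exponent $4/(K+2)$ comes from the sparse grid correction, since even the best single depth does not achieve it. The case $L=1$ shows that a generic fixed payment $a$ is not enough: if the boundary is orthogonal to a coordinate axis and $K\ge3$, the averaged MSE has exact order $N^{-4/(K+2)}$.

For example, take $K=L=3$. The MSE is $O(N^{-1}(\log N)^2)$ for almost every plane that cuts the cube. For a residual set of such planes, it is not $O(N^{-s})$ for any $s>4/5$. The generic behavior in the sense of measure is thus different from that in the sense of category, as with Liouville numbers. Finally, $8/(K+4)<1$ when $K\ge5$. By the fourth item, Algorithm~\ref{alg} guarantees the averaged Monte Carlo rate in exactly those dimensions in which some estimator can.

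\section{Concluding Remarks}\label{sec:conclusion}

We have shown that the sparse grid estimator, used without modification, reaches the rate $N^{-\min(1,4/K)}$ on average over affine perturbations of the net benefits, for every Lipschitz outer function. For $K\ge4$, the exponent is four times the one proved in \cite{HG}, and the maximum in EVSI is covered. The exceptional perturbations form a null set, which can nevertheless be residual among the problems with positive EVSI.

Our assumption on $f$ is weaker than that of \cite{HG}, but we require bounded inner variables and a regular density for the outer ones. The two numerical examples of \cite{HG} do not meet our assumptions. Theorem~\ref{thm:main} also does not certify any particular pair $(A,a)$, such as the unperturbed one. It would be useful to have an explicit Diophantine or curvature condition that does so, and to know whether splitting at random quantiles removes the exceptional set. For $K\ge5$, we have not determined the best averaged rate over all estimators, whose exponent lies between $4/K$ and $8/(K+4)$.

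\begin{thebibliography}{99}\small
\bibitem{BR} P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a Ser.~A}, 50:381--393, 1988.
\bibitem{BM} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.}, 23:11--29, 1995.
\bibitem{BC} S.~G. Bobkov and G.~P. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. \emph{J. Math. Sci.}, 199:100--106, 2014.
\bibitem{CNB} Z.~Chen, M.~Naslidnyk, and F.-X. Briol. Nested expectations with kernel quadrature. arXiv:2502.18284, 2025.
\bibitem{DGL} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{GG} M.~B. Giles and T.~Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. \emph{Stat. Comput.}, 29:739--751, 2019.
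\bibitem{HJM} Y.~Han, J.~Jiao, and R.~Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. arXiv:1710.03863, 2017.
\bibitem{HG0} T.~Hironaka and T.~Goda. An efficient estimation of nested expectations without conditional sampling. \emph{J. Comput. Appl. Math.}, 421:114811, 2023.
\bibitem{HG} T.~Hironaka and T.~Goda. Estimating nested expectations without inner conditional sampling and application to value of information analysis. arXiv:2306.04363, 2023.
\bibitem{HJL} L.~J. Hong, S.~Juneja, and G.~Liu. Kernel smoothing for nested estimation with application to portfolio risk measurement. \emph{Oper. Res.}, 65:657--673, 2017.
\bibitem{Hurwitz} A.~Hurwitz. \"Uber den Vergleich des arithmetischen und des geometrischen Mittels. \emph{J. Reine Angew. Math.}, 108:266--268, 1891.
\bibitem{Kaufman} R.~Kaufman. On Hausdorff dimension of projections. \emph{Mathematika}, 15:153--155, 1968.
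\bibitem{Kendall} D.~G. Kendall. On the number of lattice points inside a random oval. \emph{Quart. J. Math.}, 19:1--26, 1948.
\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.
\bibitem{LCL} E.~Liiti\"ainen, F.~Corona, and A.~Lendasse. Residual variance estimation using a nearest neighbor statistic. \emph{J. Multivariate Anal.}, 101:811--823, 2010.
\bibitem{LvdL} A.~R. Luedtke and M.~J. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.}, 44:713--742, 2016.
\bibitem{Marstrand} J.~M. Marstrand. Some fundamental geometrical properties of plane sets of fractional dimensions. \emph{Proc. London Math. Soc.}~(3), 4:257--302, 1954.
\bibitem{WWZ} W.~Wang, Y.~Wang, and X.~Zhang. Smooth nested simulation: bridging cubic and square root convergence rates in high dimensions. \emph{Management Sci.}, 2024. doi:10.1287/mnsc.2022.00204.
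\bibitem{WCAS} J.~Whitehouse, Q.~Chen, M.~Austern, and V.~Syrgkanis. Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780, 2025.
\end{thebibliography}

\end{document}
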